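# Lower bounds for semidefinite packing programs with polyhedral packing functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Iyengar, Phillips and Stein solve semidefinite packing programs in a number of iterations proportional to $1/\epsilon$, with a factor that can be polynomial in the size of the packing functions. At constant width, multiplicative weights avoids this factor but takes about $1/\epsilon^2$ iterations. We show that for general polyhedral packing functions the two advantages cannot be combined by any randomized algorithm that reads the constraint matrices through their linear map and its adjoint. Such an algorithm needs $\Omega(\epsilon^{-2})$ iterations on programs with one constraint and width two. This holds in dimension polynomial in $1/\epsilon$. It also holds when the packing function is a linear program of quasi-polynomial size. For linear programs of polynomial size we prove the bound $\epsilon^{-1}2^{\Omega(\sqrt{\log(1/\epsilon)})}$. The individual constraint matrices in our instances are allowed to be indefinite.

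## 1 Introduction

We study the number of iterations needed to approximate

$$\begin{aligned}\rho^*=\max\quad&\mathrm{Tr}(\mathbf X)\\ \text{s.t.}\quad&g(\mathbf X)\le1,\\&\mathbf X\succeq\mathbf 0,\end{aligned}\qquad\qquad g(\mathbf X)=\max_{\mathbf z\in\mathcal P}\sum_{j=1}^kz_j\langle\mathbf A_j,\mathbf X\rangle,\tag{1}$$

where the $\mathbf A_j$ are symmetric $n\times n$ matrices and $\mathcal P\subset\mathbb R^k$ is a polytope defined by $\ell$ inequalities. We call an instance *admissible* if it has width two, in the sense that

$$\mathbf I\preceq\sum_{j=1}^kz_j\mathbf A_j\preceq2\mathbf I\qquad\text{for all }\mathbf z\in\mathcal P.\tag{2}$$

Then $g$ is convex, positively homogeneous and nonnegative on positive semidefinite matrices. In the terminology of Iyengar, Phillips and Stein [6], it is a *packing function* and (1) is a *packing SDP*.

Polyhedral functions of this form are the class to which [6, Section 4] extends Nesterov's smoothing method [14]. Each iteration of that method reads the data through the two maps

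$$\mathcal A(\mathbf X)=\big(\langle\mathbf A_j,\mathbf X\rangle\big)_{j=1}^k,\qquad\mathcal A^*(\mathbf z)=\sum_{j=1}^kz_j\mathbf A_j.\tag{3}$$

The iteration count is $1/\epsilon$ times a factor that depends on the prox functions. The prox functions contribute only logarithms for linear constraints, but they contribute a polynomial for the entrywise $\ell_1$ constraint of sparse PCA. Matrix multiplicative weights [1], on the other hand, solves every admissible instance in $\mathcal O(\epsilon^{-2}\log n)$ iterations, whatever $\mathcal P$ is. A trade-off of this kind between size and accuracy is noted in [6].

Some polynomial factors are artifacts of prox functions. Area convexity removes them when $\mathcal P$ is a box, given access to the absolute values of the data and a width defined from them [7, 17]. One may therefore hope for a $1/\epsilon$ rate with polylogarithmic overhead for every $\mathcal P$, or at least for every $\mathcal P$ with few inequalities. We show that neither is possible. Our bounds hold for randomized algorithms that know $\mathcal P$, have unlimited computing power, and evaluate the maps (3) at arbitrary points.

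- (a) In Section 5.1 we prove that $\Omega(\epsilon^{-2})$ evaluations are necessary on admissible instances with $n$ and $k$ polynomial in $1/\epsilon$. Multiplicative weights is thus optimal for (1) up to its factor $\log n$. The polytope has exponentially many inequalities, but $g$ can be computed in polynomial time.

- (b) In Section 5.2 we bound the number of inequalities as well. The bound $\Omega(\epsilon^{-2})$ persists with $n,k,\ell\le2^{\mathcal O(\log^2(1/\epsilon))}$. Hence no algorithm of this kind uses $\mathrm{polylog}(nk\ell)\cdot\epsilon^{-2+\alpha}$ evaluations, for any $\alpha>0$. With $n,k,\ell$ all polynomial in $1/\epsilon$, we prove the bound $\epsilon^{-1}2^{\Omega(\sqrt{\log(1/\epsilon)})}$.

- (c) The same bounds hold for the number of *rounds* when each round contains $p$ evaluations, with instance sizes that are also polynomial in $p$.

Table 1 compares these results with earlier ones. Lower bounds of order $\epsilon^{-2}$ are known for weaker oracles: subgradients [13], Dantzig–Wolfe linear optimization [9], and one-sided matrix products [10]. Smoothing escapes them because it uses both maps in (3).

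For such two-sided oracles, the classical lower bound in Euclidean geometry is $\Omega(1/\epsilon)$ [11, 15]; see [2, 18] for related randomized bounds. Games with a simplex player have complexity $\tilde\Theta(\epsilon^{-2/3})$ [8, 10, 20]. Packing linear programs of unrestricted width have deterministic complexity $\tilde\Theta(1/\epsilon)$ [3]. We know of no earlier two-sided lower bound at constant width that exceeds $1/\epsilon$ by more than logarithmic factors.

| Problem | Algorithms | Lower bound |
|---|---|---|
| Simplex-based matrix games [10, 20] | randomized | $\tilde\Omega(\epsilon^{-2/3})$ |
| Euclidean bilinear problems [11, 15] | deterministic | $\Omega(\epsilon^{-1})$ |
| Packing LPs, unrestricted width [3] | deterministic | $\Omega(\epsilon^{-1}\log(1/\epsilon))$ |
| Problem (1), polynomial $n,k,\ell$ | randomized | $\epsilon^{-1}2^{\Omega(\sqrt{\log(1/\epsilon)})}$ |
| Problem (1), quasi-polynomial $n,k,\ell$ | randomized | $\Omega(\epsilon^{-2})$ |
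| Problem (1), polynomial $n,k$ | randomized | $\Omega(\epsilon^{-2})$ |

Table 1: Lower bounds for two-sided oracles. The last three rows are proved here.

The construction starts from the usual chain $\sum_{t=1}^T\mathbf w_t(\mathbf u_t-\mathbf u_{t-1})^\top$ with nearly orthonormal $\mathbf u_t$, as used for example in [10]. The chain is meant to be discovered one link at a time, and its last link changes the optimal value by about $T^{-1/2}$. If the numbers $\mathbf w_t^\top\mathbf z$ range freely over $[0,1]$, the width is about $\sqrt T$, and normalizing gives only $T\approx1/\epsilon$.

We design $\mathcal P$ so that these numbers are almost nonincreasing in $t$, simultaneously for all choices of the hidden vectors $\mathbf w_t$. The width then drops to a constant. We also add Gaussian noise that hides the later links from randomized queries but barely changes $g$. Section 2 builds the polytopes, Section 3 builds the instances, and Section 4 analyzes the queries.

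### 1.1 Notation and preliminaries

Bold letters stand for vectors and matrices. The space of symmetric $n\times n$ matrices is $\mathcal S^n$, and $\langle\mathbf A,\mathbf B\rangle=\mathrm{Tr}(\mathbf A^\top\mathbf B)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. We put $[T]=\{1,\dots,T\}$ and $x_+=\max\{x,0\}$. The set of probability distributions on a finite set $\Gamma$ is $\Delta(\Gamma)$. For a word $\tau$, the prefix $(\tau_1,\dots,\tau_t)$ is written $\tau_{\le t}$. Distance between probability laws always means total variation distance.

We use the standard tail bound for a standard Gaussian vector $\mathbf g\in\mathbb R^r$:

$$\Pr\big[\|\mathbf g\|>\sqrt r+\lambda\big]\le e^{-\lambda^2/2},\qquad\lambda\ge0.\tag{4}$$

## 2 The oracle model and prefix systems

**Definition 1.** Fix $n$, $k$ and $\mathcal P$. A **call** submits any $\mathbf X\in\mathcal S^n$ and $\mathbf z\in\mathbb R^k$, and receives $\mathcal A(\mathbf X)$ and $\mathcal A^*(\mathbf z)$ exactly. A **$p$-parallel algorithm** works in rounds of at most $p$ calls. The calls of each round, and the output, are measurable functions of a random seed and the answers from earlier rounds. The algorithm has **accuracy $\epsilon$** if, on every admissible instance, it outputs a number within $\epsilon$ of $\rho^*$ with probability at least $2/3$.

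Sequential algorithms are the case $p=1$. An algorithm that returns a feasible $\epsilon$-optimal matrix has accuracy $\epsilon$, since it can output the trace. By stopping the algorithm if necessary, we may assume that its bound on the number of rounds also holds on inadmissible inputs.

For an admissible instance, homogeneity and the minimax theorem give

$$\frac1{\rho^*}=\min\{g(\mathbf X):\mathbf X\succeq\mathbf 0,\ \mathrm{Tr}(\mathbf X)=1\}=\max_{\mathbf z\in\mathcal P}\lambda_{\min}(\mathcal A^*(\mathbf z)).\tag{5}$$

In particular $\rho^*\in[1/2,1]$, so absolute and relative errors agree up to a factor of two.

The upper bound quoted in the introduction follows from (5). Two calls yield $g(\mathbf X)$ and a subgradient $\mathcal A^*(\mathbf z)$, whose spectrum lies in $[1,2]$. After $\mathcal O(\epsilon^{-2}\log n)$ subgradients, matrix multiplicative weights [1] finds a trace-one $\mathbf X\succeq\mathbf 0$ with $g(\mathbf X)\le1/\rho^*+\epsilon$. The matrix $\mathbf X/g(\mathbf X)$ is then feasible and $\epsilon$-optimal.

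Our hard polytopes come from the following object.

**Definition 2.** A **prefix system** of length $T\ge2$ consists of an alphabet $\Sigma$, a seed set $\Xi$ and a state set $\Gamma$, all finite, together with maps $h_t:\Sigma^t\times\Xi\to\Gamma$ for $t\in[T]$ and a polytope $\mathcal Y\subseteq\Delta(\Gamma)^{[T]\times\Xi}$. We write $Q=|\Sigma|$, $S=|\Xi|$ and $B=|\Gamma|$. The *agreement* of $\mathbf y$ with $\tau\in\Sigma^T$ at time $t$ is

$$a_t(\mathbf y,\tau)=\frac1S\sum_{\xi\in\Xi}y_{t,\xi}\big(h_t(\tau_{\le t},\xi)\big)\in[0,1].$$

We require three properties, the last with a parameter $K\ge1$ called the *rise*.

1. (freshness) For fixed $t$, $\xi$ and $\tau_{\le t-1}$, the map $\tau_t\mapsto h_t(\tau_{\le t},\xi)$ is injective.
2. (completeness) For every $\tau$, the polytope $\mathcal Y$ contains the point $\mathbf y^\tau$ whose component $(t,\xi)$ is the point mass at $h_t(\tau_{\le t},\xi)$.
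3. (bounded rise) For all $\mathbf y\in\mathcal Y$ and $\tau\in\Sigma^T$,
$$1+\sum_{t=1}^{T-1}\big(a_{t+1}(\mathbf y,\tau)-a_t(\mathbf y,\tau)\big)_+\le K.$$

The rise will control the width through the next lemma.

**Lemma 1.** *Let $\mathbf y\in\mathcal Y$ and $\tau\in\Sigma^T$. Put $a_0=1$, $a_{T+1}=0$, and $a_t=a_t(\mathbf y,\tau)$ for $t\in[T]$. The vector $\mathbf c=(a_t-a_{t+1})_{t=0}^T$ satisfies $\sum_tc_t=1$ and $\|\mathbf c\|^2\le2K$.*

*Proof.* The sum telescopes. The entries $c_0$ and $c_T$ are nonnegative, so the negative entries have total magnitude at most $K-1$. Since $|c_t|\le1$, we get $\|\mathbf c\|^2\le\sum_t|c_t|\le1+2(K-1)$. $\square$

### 2.1 Instances of prefix systems

#### 2.1.1 The Reed–Solomon system

Let $S=8T^4$, and let $\mathbb F$ be a field with $Q>S$ elements. Take $\Sigma=\Gamma=\mathbb F$, and let $\Xi$ consist of $S$ nonzero field elements. Define

$$h_t(\tau_{\le t},\xi)=\sum_{i=1}^t\tau_i\xi^{i-1}.$$

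Let $\mathcal Y$ be the set of $\mathbf y\in\Delta(\Gamma)^{[T]\times\Xi}$ that satisfy

$$a_{t+1}(\mathbf y,\tau)\le a_t(\mathbf y,\tau)+\frac1T\qquad\text{for all }\tau\in\Sigma^T\text{ and }1\le t<T.\tag{6}$$

**Lemma 2.** *This is a prefix system with rise $K=2$.*

*Proof.* Freshness holds because $\xi\ne0$, and (6) bounds the rise. For completeness we check (6) at $\mathbf y^\sigma$, for any word $\sigma$. If $\sigma_{\le t}=\tau_{\le t}$, then $a_t(\mathbf y^\sigma,\tau)=1$. Otherwise $h_{t+1}(\sigma_{\le t+1},\cdot)$ and $h_{t+1}(\tau_{\le t+1},\cdot)$ are distinct polynomials of degree less than $T$. They agree on fewer than $T$ seeds, so $a_{t+1}(\mathbf y^\sigma,\tau)\le T/S\le1/T$. $\square$

There are exponentially many inequalities in (6). Appendix B shows how to separate over them in polynomial time.

#### 2.1.2 The binary counter system

To obtain a short list of inequalities, we hash the prefix in small steps, each of which can be certified by a few linear equations. The hash is the tree construction of Wegman and Carter [19], with one seed per level. The equations require marginal distributions to be consistent, in the manner of Sherali and Adams [16].

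Let $W=2^L$ with $2\le W\le T$, let $D\ge1$ be an integer, and let $\mathbb F$ be a field with $q\ge W(D+L)$ elements. Let $\Sigma$ be the set of polynomials over $\mathbb F$ of degree less than $D$, and put

$$\Xi=\mathbb F^L,\qquad\Gamma=\Sigma\times\mathbb F^L.$$

A seed is written $\xi=(\xi_0,\dots,\xi_{L-1})$. A state $\gamma=(\sigma,f_0,\dots,f_{L-1})$ consists of a symbol $\sigma$ and $L$ *registers*. Register $i$ is *empty at time $t$* if bit $i$ of $t-1$ is zero, where bit $0$ is the least significant. Let $\Gamma_t$ be the set of states whose empty registers at time $t$ equal zero.

We define an update map $F_{t,\xi}:\Gamma_t\to\mathbb F^L$. If $W$ divides $t$, it is the zero map. Otherwise some register is empty at time $t$. Let $j$ be the least index of an empty register, and compute the *carries*

$$\kappa_0=\sigma(\xi_0),\qquad\kappa_i=f_{i-1}+\xi_i\kappa_{i-1}\quad(1\le i\le j).\tag{7}$$

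Then set

$$F_{t,\xi}(\gamma)=(0,\dots,0,\kappa_j,f_{j+1},\dots,f_{L-1}),$$

with $\kappa_j$ in position $j$. This mirrors the increment of a binary counter, so the registers that are empty at time $t+1$ receive the value zero. Finally, put

$$h_1(\tau_1,\xi)=(\tau_1,\mathbf 0),\qquad h_{t+1}(\tau_{\le t+1},\xi)=\big(\tau_{t+1},\,F_{t,\xi}(h_t(\tau_{\le t},\xi))\big).$$

Let $\mathcal Y$ consist of all $\mathbf y\in\Delta(\Gamma)^{[T]\times\Xi}$ that satisfy the following linear equations for all $t$ and $\xi$.

- (i) The distribution $y_{t,\xi}$ is supported on $\Gamma_t$.
- (ii) If $t<T$, the marginal of $y_{t+1,\xi}$ on the registers is the image of $y_{t,\xi}$ under $F_{t,\xi}$.
- (iii) For $0\le i<L$, the marginal of $y_{t,\xi}$ on $(\sigma,f_0,\dots,f_{i-1})$ does not change when $\xi_i$ is replaced by $0$.

Counting each equation twice, and including the constraints of the simplices, $\mathcal Y$ is defined by at most $(2L+7)TSB$ inequalities.

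**Lemma 3.** *This is a prefix system with $Q=q^D$, $S=q^L$, $B=q^{D+L}$ and rise $K=3T/W$.*

*Proof.* Freshness holds because the state $h_t(\tau_{\le t},\xi)$ contains $\tau_t$.

By (7) and induction on $t$, register $i$ of $h_t(\tau_{\le t},\xi)$ depends only on $\tau$ and $\xi_0,\dots,\xi_i$. Hence $\mathbf y^\tau$ satisfies (iii). It satisfies (i) and (ii) by construction, which proves completeness.

To bound the rise, fix $\mathbf y\in\mathcal Y$, a word $\tau$, and a time $t<T$ not divisible by $W$. Draw $\xi$ uniformly, draw $\gamma$ from $y_{t,\xi}$, and put $\gamma^*=h_t(\tau_{\le t},\xi)$. By the definition of agreement and by (ii),

$$a_t(\mathbf y,\tau)=\Pr[\gamma=\gamma^*],\qquad a_{t+1}(\mathbf y,\tau)\le\Pr[F_{t,\xi}(\gamma)=F_{t,\xi}(\gamma^*)].\tag{8}$$

Run (7) on both $\gamma$ and $\gamma^*$. The *input* of step $0$ is $\sigma$, and the input of step $i\ge1$ is $(f_{i-1},\kappa_{i-1})$. Say that step $i$ *collides* if the two runs have different inputs at that step but produce the same $\kappa_i$.

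Suppose that $F_{t,\xi}(\gamma)=F_{t,\xi}(\gamma^*)$ and that no step collides. The two runs have the same $\kappa_j$. Descending from step $j$ to step $0$ shows that they have the same $f_{j-1},\dots,f_0$ and the same $\sigma$. Register $j$ is zero in both states, and the higher registers are copied by $F_{t,\xi}$. Therefore $\gamma=\gamma^*$.

It remains to bound the probability of a collision. The input of step $i$ for $\gamma^*$ is a function of $\xi_0,\dots,\xi_{i-1}$. The input for $\gamma$ is a function of these coordinates and of the part $(\sigma,f_0,\dots,f_{i-1})$ of $\gamma$. By (iii), these variables are jointly independent of $\xi_i$.

Condition on the two inputs, and suppose that they differ. The difference of the two values of $\kappa_i$ is then a nonzero polynomial in the uniform variable $\xi_i$. Its degree is at most $D-1$ if $i=0$, and at most $1$ otherwise. A union bound and (8) give

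$$a_{t+1}(\mathbf y,\tau)-a_t(\mathbf y,\tau)\le\frac{D-1+j}{q}\le\frac1W.$$

At each of the fewer than $T/W$ times $t<T$ divisible by $W$, the agreement increases by at most $1$. The rise is therefore at most $1+2T/W\le3T/W$. $\square$

## 3 The hard instances and their optimal values

Throughout Sections 3 and 4 we fix a prefix system and positive integers $p$ and $r$ such that

$$r\ge115200\,p\,T^5S\,\theta\qquad\text{and}\qquad Q\ge r^9,\qquad\text{where }\theta=1+\ln B.\tag{9}$$

The polytope is a scaled product of $r$ copies of $\mathcal Y$, with one extra coordinate. Let $\mathcal J=[r]\times[T]\times\Xi\times\Gamma$, and put

$$\mathcal Z=\Big\{\frac1{rS}(\mathbf y^1,\dots,\mathbf y^r):\mathbf y^1,\dots,\mathbf y^r\in\mathcal Y\Big\}\subset\mathbb R^{\mathcal J},\qquad\mathcal P=\{1\}\times\mathcal Z.\tag{10}$$

Thus $k=1+rTSB$, and we set $n=r+1$. If $\mathcal Y$ is defined by $\ell_0$ inequalities, then $\mathcal P$ is defined by $2+r\ell_0$.

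The instance is built from the following independent random objects:

- uniform words $\tau^1,\dots,\tau^r\in\Sigma^T$;
- uniform unit vectors $\mathbf u_0,\dots,\mathbf u_T\in\mathbb R^r$;
- a matrix $\mathbf G\in\mathbb R^{\mathcal J\times r}$ with independent standard Gaussian entries.

Let $\mathbf w_t^i\in\{0,1\}^{\mathcal J}$ be the indicator vector of the $S$ positions $(i,t,\xi,h_t(\tau^i_{\le t},\xi))$, $\xi\in\Xi$. Put $\mathbf w_t=\sum_{i=1}^r\mathbf w_t^i$ and $\nu=1/(24\sqrt{T^3\theta})$. Define

$$\mathbf H_t=\nu\mathbf G+\sum_{s=1}^t\mathbf w_s(\mathbf u_s-\mathbf u_{s-1})^\top\quad(0\le t\le T),\qquad\mathbf H'=\mathbf H_{T-1}-\mathbf w_T\mathbf u_{T-1}^\top.\tag{11}$$

The matrices to be distinguished are $\mathbf H_T$ and $\mathbf H'$. The second is obtained from the first by replacing $\mathbf u_T$ with $\mathbf 0$.

For $\mathbf v\in\mathbb R^r$ let

$$\mathbf E(\mathbf v)=\frac1{4\sqrt K}\begin{pmatrix}0&\mathbf v^\top\\\mathbf v&\mathbf 0\end{pmatrix}\in\mathcal S^n.$$

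Its extreme eigenvalues are $\pm\|\mathbf v\|/(4\sqrt K)$. Any $\mathbf H\in\mathbb R^{\mathcal J\times r}$ defines an instance of (1) as follows. The first coordinate of $\mathcal P$ receives the matrix $\frac32\mathbf I+\mathbf E(\mathbf u_0)$. Coordinate $j\in\mathcal J$ receives $\mathbf E$ applied to row $j$ of $\mathbf H$. Then

$$\mathcal A^*(1,\mathbf z)=\tfrac32\mathbf I+\mathbf E(\mathbf u_0+\mathbf H^\top\mathbf z).\tag{12}$$

**Lemma 4.** *There are numbers $\rho_0<\rho_1$, depending only on $K$ and $T$, with $\rho_1-\rho_0\ge1/(36\sqrt{KT})$, such that the following holds with probability at least $0.98$. The instances defined by $\mathbf H_T$ and $\mathbf H'$ are both admissible. The first has $\rho^*\ge\rho_1$, and the second has $\rho^*\le\rho_0$.*

*Proof.* We first bound the noise. The set $\mathcal Z$ lies in a scaled product of $M=rTS$ simplices. That product has $B^M$ vertices, each of norm $\sqrt M/(rS)=T/\sqrt M$. Apply (4) with $\lambda=\sqrt{2M\theta}$ at each vertex. Except with probability $B^Me^{-M\theta}=e^{-M}\le0.01$, every vertex $\mathbf z$ satisfies

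$$\|\mathbf G^\top\mathbf z\|\le\frac T{\sqrt M}\big(\sqrt r+\sqrt{2M\theta}\big)\le3T\sqrt\theta.$$

By convexity, we then have

$$\nu\|\mathbf G^\top\mathbf z\|\le\frac1{8\sqrt T}\qquad\text{for all }\mathbf z\in\mathcal Z.\tag{13}$$

Next let $\mathbf U=[\mathbf u_0,\dots,\mathbf u_T]$. Since $\mathbb E\|\mathbf U^\top\mathbf U-\mathbf I\|_F^2=T(T+1)/r$, Markov's inequality shows that

$$\tfrac12\mathbf I\preceq\mathbf U^\top\mathbf U\preceq\tfrac32\mathbf I\tag{14}$$

except with probability $4T(T+1)/r\le0.01$. Assume (13) and (14).

For $\mathbf z\in\mathcal Z$ we have $\mathbf w_t^\top\mathbf z=\frac1r\sum_ia_t(\mathbf y^i,\tau^i)$. Let $\mathbf c$ be the average over $i$ of the vectors that Lemma 1 associates with $(\mathbf y^i,\tau^i)$. Then $\sum_tc_t=1$ and $\|\mathbf c\|^2\le2K$. Summation by parts gives

$$\mathbf u_0+\mathbf H_T^\top\mathbf z=\sum_{t=0}^Tc_t\mathbf u_t+\nu\mathbf G^\top\mathbf z,\qquad\mathbf u_0+\mathbf H'^\top\mathbf z=\sum_{t=0}^{T-1}c_t\mathbf u_t+\nu\mathbf G^\top\mathbf z.$$

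Both vectors have norm at most $\sqrt{3K}+1/8\le2\sqrt K$. By (12), both instances are admissible. By (5), each satisfies

$$\frac1{\rho^*}=\frac32-\frac1{4\sqrt K}\min_{\mathbf z\in\mathcal Z}\|\mathbf u_0+\mathbf H^\top\mathbf z\|.\tag{15}$$

We estimate the minimum in the two cases.

(a) $\mathbf H=\mathbf H_T$. Since $\sum_tc_t=1$, we have $\|\mathbf c\|^2\ge1/(T+1)\ge1/(2T)$. By (14), $\|\mathbf U\mathbf c\|\ge1/(2\sqrt T)$. By (13), the minimum is at least $3/(8\sqrt T)$.

(b) $\mathbf H=\mathbf H'$. Completeness allows the choice $\mathbf y^i=\mathbf y^{\tau^i}$ for all $i$. Then $c_0=\dots=c_{T-1}=0$, so the minimum is at most $1/(8\sqrt T)$.

By (15), we may take

$$\frac1{\rho_1}=\frac32-\frac3{32\sqrt{KT}},\qquad\frac1{\rho_0}=\frac32-\frac1{32\sqrt{KT}}.$$

Both $\rho_0$ and $\rho_1$ exceed $2/3$. Hence $\rho_1-\rho_0=\rho_0\rho_1/(16\sqrt{KT})\ge1/(36\sqrt{KT})$. $\square$

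## 4 Hiding the chain

Given $\mathbf u_0$, a call to the instance defined by $\mathbf H$ can be answered from one *right product* $\mathbf H\mathbf x$ and one *left product* $\mathbf H^\top\mathbf z$. Here $\mathbf x$ is the first column of $\mathbf X$ without its top entry. We may therefore assume that the algorithm is told $\mathbf u_0$ and asks for these products directly. The list of answers it receives is its *transcript*.

The next lemma says that one rank-one term is hard to detect when it has many possible locations and the right queries nearly miss its direction. We prove it in Appendix A.

**Lemma 5.** *Let $\mathbf G$ be a standard Gaussian matrix, and fix a vector $\mathbf d$ with $\|\mathbf d\|\le2$. Let $\mathbf v_1,\dots,\mathbf v_Q$ be pairwise orthogonal vectors with $\|\mathbf v_j\|^2=\Lambda\ge1$. Consider a deterministic adaptive procedure that asks for at most $N\ge1$ right products and at most $N$ left products. Suppose that on every input the orthogonal projector $\mathbf R$ onto the span of its right queries satisfies $\Lambda\|\mathbf R\mathbf d\|^2\le1$.*

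*Then the laws of its transcripts on $\mathbf G$ and on $\mathbf G+\mathbf v_j\mathbf d^\top$, with $j$ uniform in $[Q]$ and independent of $\mathbf G$, are at distance at most $8(\Lambda N/Q)^{1/4}$.*

We use it to show that each round uncovers at most one link. The round-by-round form of the argument goes back to Nemirovski [12].

**Lemma 6.** *For every deterministic $p$-parallel algorithm with $T-1$ rounds, the joint laws of $\mathbf u_0$ and the transcript under $\mathbf H_T$ and under $\mathbf H'$ are at distance at most $1/25$.*

*Proof.* Put $N=pT$ and $\Lambda=S/\nu^2=576\,T^3S\theta$. Condition (9) says that $r\ge200\,T\Lambda N$ and $Q\ge r^9$. Hence

$$\frac{2\Lambda N}r\le\frac1{100T},\qquad8r\Big(\frac{\Lambda N}Q\Big)^{1/4}\le\frac8r\le\frac1{100T}.\tag{16}$$

Let $\mu_s^t$ be the joint law of $\mathbf U=[\mathbf u_0,\dots,\mathbf u_T]$ and the first $t$ rounds of the transcript, when the algorithm is run on $\mathbf H_s$. For $t\in[T]$, let $\delta_t$ be the distance between $\mu_t^{t-1}$ and $\mu_{t-1}^{t-1}$. Then $\delta_1=0$. We claim that

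$$\delta_t\le\delta_{t-1}+\frac1{50T}\qquad(2\le t\le T).\tag{17}$$

Fix such a $t$, and put $\mathbf d=\mathbf u_t-\mathbf u_{t-1}$. Let $\mathbf R$ project onto the span of the right queries in rounds $1,\dots,t-1$. Let $\mathcal B$ be the event $\Lambda\|\mathbf R\mathbf d\|^2>1$. This event is determined by $\mathbf U$ and the first $t-2$ rounds of answers.

When the algorithm runs on $\mathbf H_{t-2}$, its queries are independent of $\mathbf u_{t-1}$ and $\mathbf u_t$. Thus $\mathbb E\|\mathbf R\mathbf d\|^2\le2N/r$, and $\mathcal B$ has probability at most $2\Lambda N/r$. By the definition of $\delta_{t-1}$,

$$\mu_{t-1}^{t-1}(\mathcal B)\le\delta_{t-1}+\frac{2\Lambda N}r.\tag{18}$$

Now consider a truncated algorithm that is also told $\mathbf d$. It follows the first $t-1$ rounds of the original algorithm. However, it halts just before any round whose queries would make the squared projection of $\mathbf d$ onto the span of the right queries exceed $1/\Lambda$. It halts early exactly on $\mathcal B$.

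Pass from $\mathbf H_{t-1}$ to $\mathbf H_t$ by adding the terms $\mathbf w_t^i\mathbf d^\top$ one at a time, for $i=1,\dots,r$. At step $i$, condition on $\mathbf U$ and on all symbols other than $\tau_t^i$. The matrix before the step is $\nu\mathbf G$ plus a fixed matrix, because it does not involve $\tau_t^i$. By freshness, $\mathbf w_t^i/\nu$ is uniform over $Q$ vectors with disjoint supports and squared norm $\Lambda$.

After subtracting the fixed matrix and dividing by $\nu$, Lemma 5 applies to the truncated algorithm. Summing over $i$, the joint laws of $\mathbf U$ and the truncated transcript under $\mathbf H_{t-1}$ and $\mathbf H_t$ are at distance at most $\eta=8r(\Lambda N/Q)^{1/4}$.

Outside $\mathcal B$, the truncated and original transcripts coincide. For every event $\mathcal E$ we therefore have

$$\mu_{t-1}^{t-1}(\mathcal E)\le\mu_{t-1}^{t-1}(\mathcal B)+\mu_{t-1}^{t-1}(\mathcal E\setminus\mathcal B)\le\mu_{t-1}^{t-1}(\mathcal B)+\mu_t^{t-1}(\mathcal E)+\eta.$$

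Together with (16) and (18), this proves (17). In particular $\delta_T\le1/50$.

The step $t=T$ is equally valid with $\mathbf d=-\mathbf u_{T-1}$, which gives $\mathbf H'$ in place of $\mathbf H_T$. So after $T-1$ rounds, the laws under $\mathbf H_T$ and $\mathbf H'$ are both within $1/50$ of the law under $\mathbf H_{T-1}$. $\square$

**Theorem 1.** *Suppose that a prefix system of length $T$ and rise $K$ satisfies (9). Let $\mathcal P$ be given by (10), and let $n=r+1$. Every randomized $p$-parallel algorithm with accuracy $\epsilon\le1/(80\sqrt{KT})$ needs at least $T$ rounds.*

*Proof.* Suppose that $T-1$ rounds suffice. Consider the event that the output exceeds $(\rho_0+\rho_1)/2$. We have $2\epsilon<\rho_1-\rho_0$ and $0.98\cdot\frac23>0.65$. By Lemma 4, the event has probability above $0.65$ under $\mathbf H_T$ and below $0.35$ under $\mathbf H'$.

For each value of the algorithm's seed, Lemma 6 shows that the two probabilities differ by at most $0.04$. Averaging over the seed gives a contradiction. $\square$

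## 5 Complexity results for specific packing functions

### 5.1 Polynomial dimension

**Theorem 2.** *Let $0<\epsilon\le1/200$ and let $p\ge1$ be an integer. There are dimensions*

$$n=\mathcal O\big(p\,\epsilon^{-18}\log(p/\epsilon)\big),\qquad k\le n^{\mathcal O(1)},$$

*and a polytope $\mathcal P\subset\mathbb R^k$ for which every randomized $p$-parallel algorithm with accuracy $\epsilon$ needs at least $\lfloor(140\epsilon)^{-2}\rfloor$ rounds. Rational linear functions can be maximized over $\mathcal P$ in polynomial time.*

*Proof.* Put $T=\lfloor(140\epsilon)^{-2}\rfloor\ge2$, $S=8T^4$ and $m=115200\,pT^5S$. Use the Reed–Solomon system over a field whose size $Q$ is a power of two in $[m^{18},2m^{18})$. Then $B=Q$, and

$$\theta=1+\ln Q\le2+18\ln m\le m.$$

The integer $r=\lceil m\theta\rceil$ is at most $m^2$, so it satisfies (9). Since $K=2$ and $80\sqrt{2T}\le1/\epsilon$, Theorem 1 applies. The bounds on $n=r+1$ and $k=1+rTSQ$ follow from $m\le r$ and $m=\mathcal O(p\,\epsilon^{-18})$. The last assertion is proved in Appendix B. $\square$

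We have not optimized the powers of $1/\epsilon$ in the dimensions. The dependence on $p$ is nearly the best possible for these instances, since $n$ calls in a single round recover $\mathbf u_0$ and $\mathbf H$.

### 5.2 Polytopes with few inequalities

**Theorem 3.** *Let $\epsilon>0$, let $p\ge1$ be an integer, and let $W$ be a power of two with $2\le W\le(140\epsilon)^{-2}$. There are*

$$n,k,\ell\le(p/\epsilon)^{\mathcal O(1)}\,2^{\mathcal O(\log^2W)}$$

*and a polytope $\mathcal P\subset\mathbb R^k$ defined by $\ell$ inequalities, for which every randomized $p$-parallel algorithm with accuracy $\epsilon$ needs at least $\lfloor\sqrt W/(140\epsilon)\rfloor$ rounds.*

*Proof.* Put $L=\log_2W$ and $T=\lfloor\sqrt W/(140\epsilon)\rfloor$, so that $W\le T\le\epsilon^{-2}$. Let $m=115200\,pT^5$ and $\lambda=\lceil\log_2m\rceil$. Let $q$ be the least power of two that is at least $40W\lambda$. Define

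$$e_0=\lceil\log_qm\rceil,\qquad r=q^{L+2+e_0},\qquad D=9(L+2+e_0).$$

Since $L\le\lambda$ and $e_0\le\lambda$, we have $D+L\le37\lambda$. Thus $q\ge W(D+L)$, and Lemma 3 gives a prefix system with $K=3T/W$, $S=q^L$ and $Q=q^D=r^9$. Moreover,

$$\theta=1+(D+L)\ln q\le q^2.$$

Hence $r\ge mS\theta$, which proves (9). Also $80\sqrt{KT}=80\sqrt3\,T/\sqrt W\le1/\epsilon$, so Theorem 1 applies.

It remains to bound the size. We have $r\le mq^{L+3}$ and $\log_2q\le L+\log_2\lambda+7$. Since $L\log_2\lambda\le L^2+(\log_2\lambda)^2=\mathcal O(L^2+\lambda)$, it follows that

$$\log_2r=\mathcal O(\lambda+L^2)=\mathcal O\big(\log(p/\epsilon)+\log^2W\big).$$

Finally, $L,T,S\le r$ and $B=QS\le r^{10}$. Therefore $n$, $k$ and $\ell\le2+r(2L+7)TSB$ are all at most $r^{\mathcal O(1)}$. $\square$

**Corollary 1.** *For all sufficiently small $\epsilon$, there are polytopes for which randomized algorithms with accuracy $\epsilon$ need*

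- *(a) $\Omega(\epsilon^{-2})$ calls, with $n,k,\ell\le2^{\mathcal O(\log^2(1/\epsilon))}$;*
- *(b) $\Omega\big(\epsilon^{-1}2^{\frac12\sqrt{\log_2(1/\epsilon)}}\big)$ calls, with $n,k,\ell\le\epsilon^{-\mathcal O(1)}$.*

*Proof.* Apply Theorem 3 with $p=1$. For (a), take the largest permitted $W$. For (b), take $\log_2W=\lfloor\sqrt{\log_2(1/\epsilon)}\rfloor$. $\square$

We can now state the price of any rate better than $\epsilon^{-2}$, including the rate $\epsilon^{-1}$ of [6].

**Corollary 2.** *There is an absolute constant $c>0$ with the following property. Let $\alpha>0$, and let $\phi$ be nondecreasing. Suppose that for all $n$, $\mathcal P$ and $\epsilon$, some randomized algorithm attains accuracy $\epsilon$ with at most $\phi(s)\,\epsilon^{-2+\alpha}$ calls, where $s$ is a measure of size.*

- *(a) If $s=nk$, then $\phi(s)\ge s^{c\alpha}$ for all large $s$.*
- *(b) If $s=nk\ell$, then $\phi(s)\ge2^{c\alpha\sqrt{\log s}}$ for all large $s$.*

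*Proof.* Let $c'$ be a small absolute constant and let $s$ be large. For (a), use Theorem 2 with $p=1$ and $\epsilon=s^{-c'}$. For (b), use Corollary 1(a) with $\epsilon=2^{-c'\sqrt{\log s}}$. In both cases the size is at most $s$, so $\phi(s)=\Omega(\epsilon^{-\alpha})$. Take $c=c'/2$. $\square$

### 5.3 Scope of the bounds

Our results count evaluations of the maps (3). They are not running-time bounds for algorithms that may read and preprocess all of the data.

In our instances $\mathcal P$ lies in the nonnegative orthant, and every $\mathcal A^*(\mathbf z)$ with $\mathbf z\in\mathcal P$ is positive definite. The individual matrices are indefinite, except the first, as the polyhedral class of [6] permits. We make no claim about the subclass in which $\mathcal P$ is nonnegative and all $\mathbf A_j\succeq\mathbf 0$, or about particular applications such as MAXCUT and sparse PCA.

Two gaps remain. We do not know whether the factor $\log n$ in the upper bound is necessary. We also do not know whether $\Omega(\epsilon^{-2})$ holds when $\ell$, as well as $n$ and $k$, is polynomial in $1/\epsilon$.

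## References

[1] S. Arora and S. Kale, *A combinatorial, primal-dual approach to semidefinite programs*, J. ACM, 63 (2016), Article 12.

[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proceedings of the 33rd Conference on Learning Theory, 2020.

[3] J. Diakonikolas and G. Kornowski, *Nearly-tight oracle complexity of packing and covering linear programs*, arXiv:2611.30805, 2026.

[4] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[5] V. Guruswami and M. Sudan, *Improved decoding of Reed–Solomon and algebraic-geometry codes*, IEEE Trans. Inform. Theory, 45 (1999), pp. 1757–1767.

[6] G. Iyengar, D. J. Phillips, and C. Stein, *Approximating semidefinite packing programs*, SIAM J. Optim., 21 (2011), pp. 231–268. Section numbers refer to the preprint.

[7] A. Jambulapati and K. Tian, *Revisiting area convexity: faster box-simplex games and spectrahedral generalizations*, arXiv:2303.15627, 2023.

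[8] I. Karmarkar, L. O'Carroll, and A. Sidford, *Solving matrix games with near-optimal matvec complexity*, arXiv:2601.02347, 2026.

[9] P. Klein and N. E. Young, *On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms*, SIAM J. Comput., 44 (2015), pp. 1154–1172.

[10] G. Kornowski and O. Shamir, *The oracle complexity of simplex-based matrix games*, arXiv:2412.06990.

[11] A. Nemirovski, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[12] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994), pp. 451–463.

[13] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] Y. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program., 103 (2005), pp. 127–152.

[15] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program., 185 (2021), pp. 1–35.

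[16] H. D. Sherali and W. P. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math., 3 (1990), pp. 411–430.

[17] J. Sherman, *Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow*, in Proceedings of the 49th ACM Symposium on Theory of Computing, 2017.

[18] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proceedings of the 50th ACM Symposium on Theory of Computing, 2018.

[19] M. N. Wegman and J. L. Carter, *New hash functions and their use in authentication and set equality*, J. Comput. System Sci., 22 (1981), pp. 265–279.

[20] W. Wu and C. Fang, *Randomized matvec lower bounds for simplex-based matrix games*, arXiv:2610.02095, 2026.

## A Adaptive queries to a spiked Gaussian matrix

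We prove Lemma 5 by a second-moment calculation with stopped likelihood ratios. Truncated likelihood ratios were used for adaptive queries to spiked matrices by Simchowitz, El Alaoui and Recht [18]. The Gaussian conditioning step is standard; see, for example, [20, Lemma 5.1].

*Proof of Lemma 5.* Put $\beta=\sqrt{\Lambda N/Q}$. We may assume $\beta\le1$, since otherwise the claim is trivial.

**The likelihood ratio.** Order the products in time, and pad with zero queries so that there are $2N$ of them. Let $\mathbf L_i$ and $\mathbf R_i$ project onto the spans of the left and right queries among the first $i$. Both are determined by the first $i-1$ answers. Define

$$\Pi_i(\mathbf M)=\mathbf M-(\mathbf I-\mathbf L_i)\mathbf M(\mathbf I-\mathbf R_i)=\mathbf M\mathbf R_i+\mathbf L_i\mathbf M(\mathbf I-\mathbf R_i).$$

The maps $\Pi_i$ are orthogonal projectors on the space of matrices, with increasing ranges. Knowing $\Pi_i(\mathbf M)$ is equivalent to knowing $\mathbf M\mathbf R_i$ and $\mathbf L_i\mathbf M$. Thus, given the earlier answers, answer $i$ reveals exactly the image of the input under $\Pi_i-\Pi_{i-1}$.

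Let the input be $\mathbf G+\mathbf M$ for a fixed $\mathbf M$. Orthogonal components of a standard Gaussian are independent. By induction, the component of $\mathbf G$ in the kernel of $\Pi_{i-1}$ is therefore still standard Gaussian given the first $i-1$ answers. So the newly revealed component is a standard Gaussian shifted by $(\Pi_i-\Pi_{i-1})(\mathbf M)$.

Multiplying conditional densities, the likelihood ratio of the first $i$ answers on $\mathbf G+\mathbf M$, relative to those on $\mathbf G$, is

$$Z_i(\mathbf M)=\exp\Big(\langle\Pi_i(\mathbf M),\mathbf G\rangle-\tfrac12\|\Pi_i(\mathbf M)\|_F^2\Big).$$

All expectations below refer to the run on $\mathbf G$. For that run, $Z_i(\mathbf M)$ is a martingale in $i$ with mean one. Expanding the square gives

$$Z_i(\mathbf M)Z_i(\mathbf M')=Z_i(\mathbf M+\mathbf M')\exp\langle\Pi_i(\mathbf M),\mathbf M'\rangle.\tag{19}$$

Put $\mathbf M_j=\mathbf v_j\mathbf d^\top$ and $Y_j=Z_{2N}(\mathbf M_j)$. The distance we must bound is

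$$\frac12\,\mathbb E\Big|\frac1Q\sum_{j=1}^QY_j-1\Big|.\tag{20}$$

**Stopping.** Let $s_j$ be the largest $i\in\{0,\dots,2N\}$ with $4\|\mathbf L_i\mathbf v_j\|^2\le\beta$. These norms are nondecreasing in $i$, and $\mathbf L_{i+1}$ is determined by the first $i$ answers. Hence $s_j$ is a bounded stopping time, and $\tilde Y_j=Z_{s_j}(\mathbf M_j)$ has mean one.

Fix $j,l\in[Q]$, and let $s=\min\{s_j,s_l\}$. At time $s$, one of $\tilde Y_j$ and $\tilde Y_l$ is already determined. Optional stopping applied to the other, followed by (19), gives

$$\mathbb E[\tilde Y_j\tilde Y_l]=\mathbb E[Z_s(\mathbf M_j)Z_s(\mathbf M_l)]=\mathbb E\big[Z_s(\mathbf M_j+\mathbf M_l)\exp\langle\Pi_s(\mathbf M_j),\mathbf M_l\rangle\big].$$

The exponent equals

$$(\mathbf v_j^\top\mathbf v_l)\,\|\mathbf R_s\mathbf d\|^2+(\mathbf L_s\mathbf v_j)^\top(\mathbf L_s\mathbf v_l)\,\|(\mathbf I-\mathbf R_s)\mathbf d\|^2.$$

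The first term is zero if $j\ne l$, and at most $1$ if $j=l$. The second is at most $\beta$, by the choice of $s$ and because $\|\mathbf d\|\le2$. Since $\mathbb E Z_s(\mathbf M_j+\mathbf M_l)=1$, we obtain

$$\mathbb E[\tilde Y_j\tilde Y_l]\le e^\beta\quad(j\ne l),\qquad\mathbb E[\tilde Y_j^2]\le e^2.$$

Using $e^\beta-1\le2\beta$ and $1/Q\le\beta^2\le\beta$, it follows that

$$\mathbb E\Big(\frac1Q\sum_j\tilde Y_j-1\Big)^2\le e^\beta-1+\frac{e^2}Q\le10\beta.\tag{21}$$

**The error from stopping.** Let $I_j$ be the indicator of $s_j<2N$. Optional stopping and the Cauchy–Schwarz inequality give

$$\mathbb E|Y_j-\tilde Y_j|\le\mathbb E[(Y_j+\tilde Y_j)I_j]=2\,\mathbb E[\tilde Y_jI_j]\le2e\sqrt{\mathbb EI_j}.$$

The vectors $\mathbf v_j$ are orthogonal and $\mathbf L_{2N}$ has rank at most $N$, so $\sum_j\|\mathbf L_{2N}\mathbf v_j\|^2\le\Lambda N$. Each $j$ with $I_j=1$ contributes more than $\beta/4$ to this sum. Hence $\sum_jI_j\le4\Lambda N/\beta=4\beta Q$. By concavity of the square root,

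$$\frac1Q\sum_j\mathbb E|Y_j-\tilde Y_j|\le4e\sqrt\beta.\tag{22}$$

By (21) and (22), the distance (20) is at most $\frac12(\sqrt{10}+4e)\sqrt\beta\le8\sqrt\beta$. $\square$

## B Evaluating the Reed–Solomon packing function

We use two known results. The first is the polynomial reconstruction theorem of Guruswami and Sudan [5]. Suppose we are given an integer $t\ge1$ and $M$ distinct pairs in $\mathbb F\times\mathbb F$, whose first coordinates may repeat. Then all polynomials of degree at most $t$ whose graphs contain more than $\sqrt{tM}$ of the pairs can be listed in time polynomial in $t$, $M$ and $|\mathbb F|$.

The second is the equivalence of separation and optimization [4]. For rational polytopes whose inequalities have polynomial bit length, polynomial-time separation implies polynomial-time linear optimization.

**Lemma 7.** *Let $\mathcal Y$ be the polytope of Section 2.1.1. Given a rational point $\mathbf y$, one can find a violated inequality, or confirm that $\mathbf y\in\mathcal Y$, in time polynomial in $T$, $Q$ and the bit length of $\mathbf y$.*

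*Proof.* First check the constraints of the simplices, and assume that they hold. Fix $t<T$. Call a pair $(\xi,\gamma)$ *heavy* if $y_{t+1,\xi}(\gamma)\ge1/(2T)$. The number $M$ of heavy pairs is at most $2TS$.

Suppose that (6) fails for $t$ and $\tau$, and that the graph of $h_{t+1}(\tau_{\le t+1},\cdot)$ contains $M'$ heavy pairs. Then

$$\frac1T<a_{t+1}(\mathbf y,\tau)\le\frac{M'}S+\frac1{2T}.$$

Since $S=8T^4$, this gives

$$M'>\frac S{2T}=4T^3=\sqrt{2T^2S}\ge\sqrt{tM}.$$

The reconstruction algorithm, run on the heavy pairs, therefore lists this polynomial. Its coefficients are $\tau_{\le t+1}$, and they determine the inequality. It suffices to test the inequalities belonging to the listed polynomials, for each $t<T$. $\square$

By (10), linear optimization over $\mathcal P$ splits into $r$ linear optimizations over $\mathcal Y$. Since $r,T,Q\le k$, this proves the last assertion of Theorem 2. In particular, $g(\mathbf X)$ can be computed in polynomial time from rational data.
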